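\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\err}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}

\title{\bfseries Asymptotically Optimal Online Matching\\in Preferential Attachment Graphs}
\author{Claude}
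\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider irrevocable online matching in affine preferential attachment multigraphs, where each arriving vertex brings $m$ edges and the horizon $n$ is known. An optimal policy was known for trees, $m=1$. For every fixed $m$ and known degree exponent $\tau>2$, one linear programme yields a minimum-degree threshold policy whose expected regret against the best online policy is $O(\log n)$ for $\tau>3$, $O(\log^2n)$ for $\tau=3$, and $O(n^{(3-\tau)/(\tau-1)})$ for $\tau<3$. Under a different exogenous growth law with $m$ edges per arrival, the bound grows by at most $4m+2$ times the cumulative total-variation error. We also evaluate the online optimum when $\tau$ is fixed, $m\to\infty$ and $m=o(n^{(\tau-2)/(\tau-1)})$. The least expected number of unmatched vertices is then asymptotic to a constant times $n\,m^{-(\tau-1)/(\tau-2)}$, and a scalar differential equation determines the constant. The best long-run unmatched fraction without a known horizon has order $1/m$. In the Barab\'asi--Albert case, knowing the horizon thus reduces the unmatched fraction from order $1/m$ to order $1/m^2$.
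\end{abstract}

\section{Introduction}

In a growing network, an online matching algorithm may pair each new vertex with one of its free neighbours, or leave it free for later arrivals. Under preferential attachment, a free vertex of high degree is easy to match later and one of low degree is not. The algorithm therefore controls both how many vertices are free and which ones they are.

\citet{gw2026} solved this control problem for trees. When each arrival brings one edge, the Bellman value is a sum of prices of individual free vertices, and a degree threshold is optimal. Their robustness and learning results rest on this decomposition. In the standard network model, however, an arrival brings $m\geq2$ edges. Several free vertices then compete for the same arrival, and the decomposition no longer applies. We ask what the best online policy is in this case, and how much it gains over greedy matching.

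We treat attachment proportional to degree plus $\delta$, where $\delta>-m$. Write
\begin{equation}\label{eq:parameters}
 \gamma=\frac{m}{2m+\delta}\in(0,1),\qquad \beta=1-\gamma,\qquad
 \Xi_n=\begin{cases}\log n,&\gamma<1/2,\\ \log^2n,&\gamma=1/2,\\ n^{2\gamma-1},&\gamma>1/2.\end{cases}
\end{equation}
The degree exponent is $\tau=1+1/\gamma$, and $\gamma=1/2$ is the Barab\'asi--Albert case. Let $M_n$ be the final matching and $U_n$ the set of unmatched vertices. The benchmark $\OPT_n$ is the largest value of $\E|M_n|$ over online policies that know $n$, $m$ and $\delta$.

\subsection{Main results}
\begin{enumerate}
\item \emph{A near-optimal policy for every $m$.} For fixed $m$ and $\delta$, a policy that takes the free neighbour of least degree, subject to a time-dependent degree threshold, satisfies
\[
 \OPT_n-\E|M_n|=O(\Xi_n).
\]
For rational $\delta$, its thresholds are computable in polynomial time (Theorem~\ref{thm:main}). The ratio $\OPT_n/n$ converges (Corollary~\ref{cor:limit}). If the true law is any exogenous law with $m$ edges per arrival, the bound increases by $4m+2$ times the cumulative model error (Theorem~\ref{thm:robust}).

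\item \emph{The optimal number of unmatched vertices.} Fix $\gamma$, and let $m\to\infty$ with $m=o(n^\beta)$. Then
\[
 n-2\OPT_n=(c_\gamma+o(1))\,\frac{n}{(\beta m)^{1/\beta}},
\]
where $c_\gamma\in(0,\infty)$ is given by \eqref{eq:constant} (Theorem~\ref{thm:law}). An asymptotically optimal policy waits until about half of the vertices have arrived, and then matches each arrival to its youngest free neighbour among them. Waiting for exactly $\lfloor n/2\rfloor$ vertices attains the optimal order without knowledge of $\gamma$. For even $n$ and $m\to\infty$, the threshold for finding a perfect matching online is $m\asymp n^\beta$.

\item \emph{The value of the horizon.} Among policies that are not told $n$, the least value of $\limsup_n\E|U_n|/n$ is $(\log2+o(1))/(\beta m)$ as $m\to\infty$ with $\gamma$ fixed. Greedy attains this asymptotic value (Theorem~\ref{thm:horizon}). Knowing the horizon therefore improves the unmatched fraction by a factor of order $m^{\gamma/\beta}$.
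\end{enumerate}

\subsection{Structure of the argument}
Section~\ref{sec:model} replaces the separable Bellman value by a convex relaxation with vertex prices. Section~\ref{sec:compute} turns a solution of the relaxation into thresholds. Section~\ref{sec:regret} contains the main estimate. Deleting one free vertex creates a single moving discrepancy, and a renewal argument limits its influence on later arrivals. Section~\ref{sec:stability} treats model error. Sections~\ref{sec:law} and~\ref{sec:horizon} concern large $m$ and do not use the relaxation.

\subsection{Related work}
The closest work is that of \citet{gw2026}. Our recursion \eqref{eq:prices} reduces to theirs at $m=1$, and we reuse their argument for monotonicity of prices and their telescoping argument for model error. \citet{afp2022} analyse Greedy in uniform and preferential attachment graphs. The Greedy bound in Theorem~\ref{thm:horizon} is included for comparison; the new part of that theorem is the lower bound for all policies. \citet{fppr2019} show that the Bollob\'as--Riordan graph has an offline perfect matching, up to one vertex, with high probability once $m$ exceeds a constant. We know of no earlier determination of the online optimum under preferential attachment with $m\geq2$.

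\citet{aci2022} prove that priority by least expected degree is optimal in a bipartite model with independent edges, and they analyse that rule by differential equations. We apply their optimality theorem to a short final window of the process. In their model the offline side is fixed and waiting has no value. The exchange of the two sides used in Section~\ref{sec:law} and the single-discrepancy coupling are standard devices from the analysis of Ranking \citep{kvv1990,bm2008}.

Concave constraints on matching rates, like those in our relaxation, appear in \citet{border1991} and \citet{hs2021}. \citet{gast2017} shows that, for smooth mean-field models, the error in expected values is much smaller than the typical fluctuation. We use the same principle. It needs a separate proof here because degrees are unbounded and heavy-tailed.

For general weighted stochastic matching, approximating the online optimum within some constant factor is PSPACE-hard \citep{ppsw2021}. For adversarial growing trees, the optimal ratio against the offline optimum is $4/7$ \citep{bgpz2026}.

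\section{Model and price structure}\label{sec:model}

At time $2$, vertices $1$ and $2$ are joined by $m$ parallel edges and may be matched. In \emph{step} $t$, for $2\leq t<n$, vertex $t+1$ arrives and draws $m$ endpoints in $[t]$ one after another. Each draw has probability proportional to current degree plus $\delta$, and degrees are updated after every draw. The policy sees all $m$ endpoints. It then matches $t+1$ to a free endpoint or leaves it free. Decisions are permanent and have no effect on the graph. Policies may be randomised.

Put $a=m+\delta$. At time $t$, a vertex $v$ has \emph{type} $j_t(v)$, equal to its degree minus $m$, and \emph{weight} $a+j_t(v)$. The total weight is $S_t=(a+m)t-2m$. Write
\[
 p_t(v)=\frac{a+j_t(v)}{S_t},\qquad W_t=\sum_{v\leq t}(a+j_t(v))^2,\qquad
 \kappa_t=\sum_{v\leq t}p_t(v)^2=\frac{W_t}{S_t^2}\geq\frac1t .
\]
The $m$ endpoints in step $t$ are exchangeable, each with law $p_t$. Let $\F_t$ be the history up to time $t$ and $U_t$ the set of free vertices. The \emph{profile} $X_t$ counts the free vertices of each type in $\J=\{0,\dots,mn\}$. We write $e_j$ for unit vectors and $|x|$ for the $\ell^1$ norm. In Sections~\ref{sec:model}--\ref{sec:stability}, positive constants $c,C$ depend only on $m$ and $\delta$, and $n$ is sufficiently large.

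A draw made at total weight $S$ increases the sum $W$ of squared weights by $2W/S+1$ in conditional expectation. Hence $\E W_{t+1}\leq e^{2m/S_t}\E W_t+C$. Since $2m/S_t=2\gamma/t+O(t^{-2})$,
\begin{equation}\label{eq:chi}
 \E\kappa_t\leq C\chi_t,\qquad\text{where}\quad \chi_t=\frac1{t^2}\sum_{v\leq t}\Bigl(\frac tv\Bigr)^{2\gamma}
 \quad\text{and}\quad n\chi_n+\sum_{t\leq n}\chi_t\leq C\Xi_n .
\end{equation}

\begin{definition}[Threshold policy]
A threshold policy is given by nonincreasing functions $\alpha_t:\J\to[0,1]$, $2\leq t<n$. It leaves the seed unmatched. In step $t$ it draws an independent threshold $D_t\in\J\cup\{-1\}$ with $\Pr(D_t\geq j)=\alpha_t(j)$, and calls $v$ \emph{eligible} if $j_t(v)\leq D_t$. It selects a free eligible endpoint of least type, if there is one. Ties go to the earliest draw.
\end{definition}

We may start a policy at time $t$ from an arbitrary set of free vertices. All other vertices can be merged into one colour of the urn, whose weight is determined by the profile. Thus the optimal continuation value depends on the state only through its profile. The same holds for the law of future profiles under a threshold policy.

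\begin{lemma}[A single defect]\label{lem:defect}
Run a threshold policy twice with the same edges and thresholds, from free sets that differ in one vertex. At every later time $t$ the free sets differ in exactly one vertex $\zeta_t$, called the defect. The defect moves only when one run selects it. It then moves to the endpoint selected by the other run, or to the new vertex if the other run selects nothing.
\end{lemma}

\begin{proof}
The two runs rank eligible endpoints in the same order. They make the same choice unless the run in which $\zeta_t$ is free selects $\zeta_t$. After that choice $\zeta_t$ is free in neither run, and the stated vertex is free in exactly one.
\end{proof}

\subsection{A convex relaxation}
Let $\X_t$ be the convex set of nonnegative vectors $x$ supported on $\{0,\dots,mt\}$ with $\sum_j(a+j)x_j\leq S_t$. It contains every profile at time $t$. Define
\begin{gather*}
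 q_t(j)=\min\Bigl\{\frac{a+j}{S_t},\frac1m\Bigr\},\qquad
 Y_{t,j}(x)=\sum_{i\leq j}q_t(i)x_i,\qquad F(y)=1-(1-y)_+^m,\\
 A_tx=x+e_0+\sum_jmq_t(j)x_j(e_{j+1}-e_j).
\end{gather*}
We omit $t$ and $x$ when they are clear, and put $q_t(-1)=Y_{t,-1}=0$. Let $\Lambda_n$ be the maximum of $\sum_{t=2}^{n-1}|u_t|$ subject to $x_2=2e_0$ and
\begin{equation}\label{eq:programme}
 \begin{gathered}
 x_{t+1}=A_tx_t-\sum_ju_{t,j}(e_0+e_{j+1}),\\
 0\leq u_{t,j}\leq mq_t(j)x_{t,j},\qquad \sum_{i\leq j}u_{t,i}\leq F(Y_{t,j}(x_t))\qquad(j\in\J).
 \end{gathered}
\end{equation}
Here $u_{t,j}$ stands for the probability of selecting a vertex of type $j$ in step $t$. The constraints give $|u_t|\leq1$ and keep $x_t$ nonnegative. In step $t$ the total weight of $x_t$ grows by at most $a+m-2a|u_t|$. Therefore $x_t\in\X_t$ and
\begin{equation}\label{eq:mass}
 |x_t|=t-2\sum_{s<t}|u_s|,\qquad Y_{t,j}(x_t)\leq1-\frac{2a}{S_t}\sum_{s<t}|u_s| .
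\end{equation}

For a threshold policy, let $\Phi_t(x)$ be the update in \eqref{eq:programme} with
\[
 u_{t,j}=\alpha_t(j)\bigl(F(Y_{t,j}(x))-F(Y_{t,j-1}(x))\bigr).
\]
Since $F$ is $m$-Lipschitz, the \emph{fluid path} $x_{t+1}=\Phi_t(x_t)$ is feasible. We call its objective value the \emph{fluid value} of the policy.

The map $\Phi_t$ is the mean of an \emph{ideal step}. Draw $m$ independent \emph{labels}, each equal to $j\in\J$ with probability $q_t(j)x_j$ and to $\infty$ otherwise. Add $e_0$ to $x$, and add $e_{j+1}-e_j$ for each finite label $j$. If the least label $j$ is at most $D_t$, subtract $e_0+e_{j+1}$.

\begin{lemma}[One-step estimates]\label{lem:step}
For every threshold policy and $x,x+y\in\X_t$,
\begin{align}
 |\Phi_t(x+y)-\Phi_t(x)|&\leq|y|,\label{eq:contract}\\
 |\Phi_t(x+y)-\Phi_t(x)-\Phi_t'(x)y|&\leq C\,\E\Bigl(\sum_{j\leq D_t}q_t(j)|y_j|\Bigr)^2.\label{eq:taylor}
\end{align}
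Given $\F_t$, step $t$ can be coupled with the labels at $X_t$ so that the following holds with probability at least $1-C\kappa_t$. The endpoints are distinct, each free endpoint has its type as label, and every other endpoint has label $\infty$. In particular,
\begin{equation}\label{eq:mean}
 \bigl|\E[X_{t+1}\mid\F_t]-\Phi_t(X_t)\bigr|\leq C\kappa_t .
\end{equation}
\end{lemma}

\begin{proof}
For the first two bounds we may fix $D_t=D$. If $i>D$, then $\partial_i\Phi=(1-mq(i))e_i+mq(i)e_{i+1}$. If $i\leq D$, then
\begin{align*}
 \partial_i\Phi={}&(1-mq(i))e_i+q(i)\bigl(m-F'(Y_i)\bigr)e_{i+1}\\
 &+q(i)\sum_{i<j\leq D}\bigl(F'(Y_{j-1})-F'(Y_j)\bigr)e_{j+1}-q(i)F'(Y_D)e_0 .
\end{align*}
In both cases the absolute values of the displayed coefficients sum to one. This proves \eqref{eq:contract}.

The nonlinear part of $\Phi$ is the expectation of a vector of norm at most two. This vector is a function of the $m$ labels, with all labels above $D$ identified. Its expectation is $m$-linear in the label law, and $y$ changes that law by at most $2\sum_{j\leq D}q(j)|y_j|$ in $\ell^1$. This gives \eqref{eq:taylor}.

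The $i$th endpoint is a fresh sample from $p_t$ with probability $S_t/(S_t+i-1)$, and otherwise repeats an earlier endpoint. So the endpoints agree with independent samples except with probability $C/t$. Two such samples coincide with probability $\kappa_t$. A sample hits a vertex with $p_t(v)>1/m$ with probability at most $m\kappa_t$. A union bound gives the coupling. Both the real and the ideal step change the profile by at most $C$, and \eqref{eq:mean} follows.
\end{proof}

\subsection{Prices}
Given a fluid path $(x_t)$, define prices for $j\geq0$ backwards from $b_n=0$. Put
\[
 \Delta_t(j)=1-b_{t+1}(0)-b_{t+1}(j+1),
\]
and let $g_t(j)=\Delta_t(j)_+$ for $j\in\J$ and $g_t(j)=0$ otherwise. Let $\Gamma_t$ be the maximum of $g_t$ over $m-1$ independent labels at $x_t$, with $\Gamma_t=0$ if $m=1$. It is the best surplus offered by the other edges of an arrival. Set
\begin{equation}\label{eq:prices}
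 b_t(j)=(1-mq_t(j))\,b_{t+1}(j)+mq_t(j)\,\E\max\{b_{t+1}(j+1),\,1-b_{t+1}(0)-\Gamma_t\}.
\end{equation}
Suppose that $b_{t+1}$ is nondecreasing with values in $[0,1]$. The expectation in \eqref{eq:prices} is then nondecreasing in $j$ and lies in $[b_{t+1}(j),1]$. The coefficient $mq_t(j)\in[0,1]$ is also nondecreasing. By induction, $b_t(j)\in[0,1]$ is nondecreasing in $j$ and nonincreasing in $t$.

\begin{proposition}[Price certificate]\label{prop:prices}
Some threshold policy has fluid value $\Lambda_n$ and has prices for which every solution of \eqref{eq:programme} satisfies
\begin{equation}\label{eq:penalty}
 \sum_t|u_t|+\sum_{t,j}u_{t,j}(-\Delta_t(j))_+\leq\Lambda_n .
\end{equation}
Moreover, $\OPT_n\leq\Lambda_n+C\Xi_n$.
\end{proposition}

\begin{proof}
The threshold policies form a compact convex set, and the prices depend continuously on the policy. Assign to a policy all threshold policies $\alpha'$ with $\alpha'_t(j)=1$ when $\Delta_t(j)>0$ and $\alpha'_t(j)=0$ when $\Delta_t(j)<0$. This set is nonempty because $\Delta_t$ is nonincreasing. It is convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point. Let $(x^*,u^*)$ be its fluid path and $b$ its prices.

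For $x\in\X_t$ define
\[
 H_t(x)=b_{t+1}\cdot A_tx+\sum_{j\in\J}\bigl(g_t(j)-g_t(j+1)\bigr)F(Y_{t,j}(x)).
\]
This function is concave. The sum equals the expected maximum of $g_t$ over $m$ labels, so its $j$th partial derivative at $x_t^*$ is $mq_t(j)\E(g_t(j)-\Gamma_t)_+$. Comparison with \eqref{eq:prices} gives $\nabla H_t(x_t^*)=b_t$. The fixed-point property gives $H_t(x_t^*)=|u_t^*|+b_{t+1}\cdot x_{t+1}^*$. Hence
\begin{equation}\label{eq:tangent}
 H_t(x)\leq|u_t^*|+b_{t+1}\cdot x_{t+1}^*+b_t\cdot(x-x_t^*)\qquad(x\in\X_t).
\end{equation}
For any solution of \eqref{eq:programme}, summation by parts yields
\[
 |u_t|+b_{t+1}\cdot x_{t+1}=b_{t+1}\cdot A_tx_t+\sum_ju_{t,j}\Delta_t(j)
 \leq H_t(x_t)-\sum_ju_{t,j}(-\Delta_t(j))_+ .
\]
Insert \eqref{eq:tangent} and sum over $t$. We obtain \eqref{eq:penalty} with $\sum_t|u_t^*|$ on the right, so this sum equals $\Lambda_n$.

Now take any online policy. On the coupling event of Lemma~\ref{lem:step}, selecting an endpoint of type $j$ adds $\Delta_t(j)$ to the sum of the reward and $b_{t+1}\cdot X_{t+1}$. Therefore
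\[
 \E\bigl[|M_{t+1}|-|M_t|+b_{t+1}\cdot X_{t+1}\bigm|\F_t\bigr]\leq H_t(X_t)+C\kappa_t .
\]
Apply \eqref{eq:tangent}, sum over $t$, and use \eqref{eq:chi}. The seed contributes at most one.
\end{proof}

\section{Computing the thresholds}\label{sec:compute}

We first note that $\Lambda_n$ is linear in $n$. Consider the policy $\alpha_t\equiv1$. If its fluid value is below $n/8$, then $|x_t|\geq n/4$ for $t\geq n/2$. For these $t$ we get $|u_t|\geq q_t(0)n/4\geq c$, because $F(y)\geq y$ on $[0,1]$. We may therefore fix a rational constant $\varepsilon\in(0,1/2)$ with $\Lambda_n\geq4\varepsilon n$. Put $t_0=\lceil(1-\varepsilon)n\rceil$. Every solution of value at least $3\varepsilon n$ satisfies
\begin{equation}\label{eq:early}
 \sum_{t<t_0}|u_t|\geq2\varepsilon n .
\end{equation}

\begin{lemma}[High degrees are reserved for the end]\label{lem:reserve}
There are constants $K$ and $\eta>0$ such that the prices of Proposition~\ref{prop:prices} satisfy $\Delta_t(j)\leq-\eta$ whenever $t<t_0$ and $j>K$.
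\end{lemma}

\begin{proof}
Let $t\geq t_0$. By \eqref{eq:mass} and \eqref{eq:early}, a label at $x_t^*$ equals $\infty$ with probability at least $4a\varepsilon n/S_n$. Thus $\Pr(\Gamma_t=0)\geq\rho$ for a constant $\rho>0$, and \eqref{eq:prices} gives
\begin{equation}\label{eq:increment}
 \rho mq_t(j)\bigl(1-b_{t+1}(0)-b_{t+1}(j)\bigr)_+\leq b_t(j)-b_{t+1}(j)\leq mq_t(j).
\end{equation}
Taking $j=0$ shows that
\[
 b_{t_0}(0)\geq\min\Bigl\{\frac14,\ \frac\rho2\sum_{t=t_0}^{n-1}mq_t(0)\Bigr\}\geq3\eta
\]
for a constant $\eta>0$. By the upper bound in \eqref{eq:increment}, there is a constant $\sigma\in(0,\varepsilon)$ with $b_t(0)\leq\eta$ for $t\geq t_1=\lceil(1-\sigma)n\rceil$. For these $t$, the lower bound gives
\[
 (1-\eta-b_t(K))_+\leq(1-\rho mq_t(K))\,(1-\eta-b_{t+1}(K))_+ .
\]
For fixed $K$ and large $n$ we have $\sum_{t=t_1}^{n-1}q_t(K)\geq c\sigma K$. A large constant $K$ therefore gives $b_{t_1}(K)\geq1-2\eta$. Monotonicity now yields $\Delta_t(j)\leq1-3\eta-(1-2\eta)=-\eta$ in the stated range.
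\end{proof}

\begin{proposition}[From a linear programme to thresholds]\label{prop:compute}
There is a threshold policy $\pi_n$ of fluid value at least $\Lambda_n-C$ with $\alpha_t(j)=0$ for $t<t_0$ and $j>K$. Each of its thresholds takes at most two values. For fixed $m$ and rational $\delta$, it is computable in time polynomial in $n$.
\end{proposition}

\begin{proof}
Let $\widetilde F$ interpolate $F$ linearly at the multiples of $1/n$ in $[0,1]$, and extend it by constants. It is nondecreasing and $m$-Lipschitz. On $[0,1]$ it is concave, and
\[
 (1-m^2/n)F\leq\widetilde F\leq F,\qquad |F'-\widetilde F'|\leq m^2/n\quad\text{almost everywhere}.
\]
Here the derivative bound follows from $|F''|\leq m^2$, and it implies the first inequality because $F(y)\geq y$. Replacing $F$ by $\widetilde F$ makes \eqref{eq:programme} a linear programme of polynomial size. The controls $(1-m^2/n)u^*$ are feasible for it, since their path is coordinatewise at least $x^*$. An optimal solution $(x,u)$ thus has value at least $\Lambda_n-m^2$. Write $\mu_t=|u_t|$.

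Define a second path $(\tilde x,\tilde u)$ by the dynamics in \eqref{eq:programme} and
\begin{equation}\label{eq:fill}
 \sum_{i\leq j}\tilde u_{t,i}=\min\{\mu_t,\widetilde F(Y_{t,j}(\tilde x_t))\}.
\end{equation}
With $T_j(x)=\sum_{i\geq j}x_i$, we claim that $T_j(\tilde x_t)\geq T_j(x_t)$ for all $j$ and that $|\tilde u_t|=\mu_t$. Assume the inequalities at time $t$. The total $\sum_iq(i)x_i=\sum_i(q(i)-q(i-1))T_i$ is nondecreasing in the tails. Hence $|\tilde u_t|=\mu_t$, and $T_0$ changes equally on the two paths. For $j\geq0$, the value of $T_{j+1}$ at time $t+1$ is at most
\[
 (1-mq(j))T_{j+1}+mq(j)T_j-\bigl(\mu_t-\widetilde F(Y_{j-1})\bigr)_+
\]
on the first path, and equals this expression on the second. Here
\[
 Y_{j-1}=\sum_{i<j}(q(i)-q(i-1))T_i-q(j-1)T_j .
\]
The expression is nondecreasing in every $T_i$, since $\widetilde F$ is $m$-Lipschitz and $q(j-1)\leq q(j)$. This proves the claim.

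By \eqref{eq:fill}, $\tilde u_{t,j}=\alpha_t(j)(\widetilde F(Y_j)-\widetilde F(Y_{j-1}))$ for a nonincreasing $\alpha_t$ with at most one fractional value. Obtain $\pi_n$ by resetting $\alpha_t(j)$ to zero for $t<t_0$ and $j>K$. Its maps satisfy
\[
 |\Phi_t(\tilde x_t)-\tilde x_{t+1}|\leq\frac{2m^2}n+2\,\ind_{\{t<t_0\}}\sum_{j>K}\tilde u_{t,j}.
\]
The pair $(\tilde x,\tilde u)$ solves \eqref{eq:programme}. So \eqref{eq:penalty} and Lemma~\ref{lem:reserve} bound the sum of the right-hand sides by $2m^2+2m^2/\eta$. By \eqref{eq:contract}, the fluid path of $\pi_n$ ends within this distance of $\tilde x_n$, and \eqref{eq:mass} gives the bound on its value. All updates of $\tilde x$ are piecewise linear with rational coefficients, so the numbers involved have polynomial length.
\end{proof}

\section{Regret of the threshold policy}\label{sec:regret}

\begin{theorem}[Near-optimality for every $m$]\label{thm:main}
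For fixed $m\geq1$ and $\delta>-m$, the policy $\pi_n$ of Proposition~\ref{prop:compute} satisfies
\[
 \Lambda_n-C\Xi_n\leq\E|M_n^{\pi_n}|\leq\OPT_n\leq\Lambda_n+C\Xi_n .
\]
It stores $O(n)$ entries and uses $O(m)$ operations per arrival.
\end{theorem}

\begin{proof}
Only the first inequality remains. Let $(x_t)$ be the fluid path of $\pi_n$. Since $|M_t|=(t-|X_t|)/2$, it suffices to prove $|\E X_n-x_n|\leq C\Xi_n$. By \eqref{eq:chi}, \eqref{eq:contract} and \eqref{eq:mean},
\begin{equation}\label{eq:bias}
 |\E X_{t+1}-x_{t+1}|\leq|\E X_t-x_t|+C\chi_t+R_t,\qquad R_t=|\E\Phi_t(X_t)-\Phi_t(\E X_t)| .
\end{equation}
We show that $\sum_tR_t\leq C\Xi_n$.

\emph{Step 1: martingale increments as defects.}
For $2\leq s<t$, put $I_{s,t}=\E[X_t\mid\F_{s+1}]-\E[X_t\mid\F_s]$. These conditional means lie in $\X_t$. Apply \eqref{eq:taylor} to each increment. The linear terms have mean zero, so
\begin{equation}\label{eq:R}
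 R_t\leq C\sum_{s<t}\E\Bigl(\sum_{j\leq D_t}q_t(j)|I_{s,t}(j)|\Bigr)^2,
\end{equation}
where $D_t$ is independent of $I_{s,t}$.

Fix $s$. Run a second copy $X'$ of the whole process, which agrees with the first up to time $s$ and is conditionally independent afterwards. Let $\G_t$ be the history of both copies. Then $I_{s,t}=\E[X_t-X'_t\mid\F_{s+1}]$.

Let $B$ consist of vertex $s+1$ and its endpoints in both copies, so $|B|\leq2m+1$. In each copy, delete the vertices of $B$ one at a time from the free set at time $s+1$. Continue the policy from every intermediate set, using the edges and thresholds of that copy. By Lemma~\ref{lem:defect}, consecutive runs differ by one defect. After all deletions the two copies have the same profile, so these last two runs have the same conditional mean at time $t$. Consequently
\begin{equation}\label{eq:defects}
 I_{s,t}=\sum_\zeta\E\bigl[\pm e_{j_t(\zeta_t)}\bigm|\F_{s+1}\bigr],\qquad |I_{s,t}|\leq4m+2 .
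\end{equation}
The sum has $4m+2$ slots, an unused slot contributes zero, and the signs are random. Quantities attached to a defect are evaluated in its own copy. Each copy has the law of the original process.

\emph{Step 2: early times.}
For $t<t_0$ we have $D_t\leq K$. Thus \eqref{eq:R} and \eqref{eq:defects} give $R_t\leq Ctq_t(K)^2\leq C/t$. By \eqref{eq:bias} and \eqref{eq:early}, $\E|M_{t_0}|\geq2\varepsilon n-o(n)$. The increments $I_{s,t_0}$ are bounded, so Azuma's inequality gives
\begin{equation}\label{eq:azuma}
 \Pr(|M_{t_0}|<\varepsilon n)\leq e^{-cn}.
\end{equation}

\emph{Step 3: a defect is rarely hit while eligible.}
Fix a defect, and put
\[
 s^*=\max\{s+1,t_0\},\qquad r_t=\alpha_t(j_t(\zeta_t))\,p_t(\zeta_t).
\]
Let $\mathcal A\in\G_{s^*}$ be the event that $|M_{t_0}|\geq\varepsilon n$ in the copy carrying the defect. We claim that
\begin{equation}\label{eq:renewal}
 \E\Bigl[\sum_{t=l}^{n-1}r_t\Bigm|\G_l\Bigr]\leq C\quad\text{on }\mathcal A,\qquad s^*\leq l<n .
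\end{equation}
Each of the two runs defining the defect differs from the unmodified run in at most $2m+1$ vertices. On $\mathcal A$, at least $\varepsilon n$ vertices are therefore free in neither run at any time $t\geq s^*$. Suppose that $\zeta_t$ is eligible, the first edge hits it, and all other edges hit those vertices. This has conditional probability at least $r_t(a\varepsilon n/S_n)^{m-1}\geq cr_t$. The defect then moves to the new vertex. Call any move to the new vertex a renewal.

After a renewal, the new vertex receives no edge up to time $n$ with conditional probability at least $\prod_{t=t_0}^{n-1}(1-a/S_t)^m\geq c$. In that case the defect never moves again. The number of renewals after time $l$ thus has bounded conditional mean, which proves \eqref{eq:renewal}.

\emph{Step 4: a defect has small expected weight.}
For a fixed vertex, $\E[p_{t+1}(v)\mid\G_t]=p_t(v)(S_t+m)/S_{t+1}\leq p_t(v)$. So only moves can raise the expected value of $p_t(\zeta_t)$. A move has probability at most $mr_t$. A move to a given vertex $v\leq t$ has probability at most $m^2r_tp_t(v)$, and $p_{t+1}(v)\leq p_t(v)+m/S_t$. When $t<t_0$, we also have $r_t\leq C/t$, and the destination has type at most $K+m$. Hence
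\[
 \E[p_{t+1}(\zeta_{t+1})\mid\G_t]\leq p_t(\zeta_t)+\omega_t,\qquad
 \omega_t=\begin{cases}C/t^2,&t<t_0,\\ Cr_t\kappa_t,&t\geq t_0.\end{cases}
\]
With $\Omega=p_{s+1}(\zeta_{s+1})+\sum_{s<t<n}\omega_t$, it follows that
\begin{equation}\label{eq:Omega}
 \max_{s<t<n}\E[p_t(\zeta_t)\mid\F_{s+1}]\leq\E[\Omega\mid\F_{s+1}].
\end{equation}

We bound $\E\Omega$. The defect starts in $B$, so $\E p_{s+1}(\zeta_{s+1})\leq C\E\kappa_s\leq C\chi_s$. The terms $\omega_t$ with $t<t_0$ sum to at most $C/s\leq C\chi_s$. For $t\geq t_0$ we use $\kappa_t\leq CW_t/n^2$ and the identity
\[
 \sum_{t=s^*}^{n-1}r_tW_t=W_{s^*}\sum_{t=s^*}^{n-1}r_t+\sum_{s^*<l<n}(W_l-W_{l-1})\sum_{t=l}^{n-1}r_t .
\]
The process $W$ is adapted and increasing. By \eqref{eq:renewal}, the expectation of this sum on $\mathcal A$ is at most $C\E W_n\leq Cn^2\chi_n$. Outside $\mathcal A$, use $r_t\kappa_t\leq1$ and \eqref{eq:azuma}. Altogether,
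\begin{equation}\label{eq:EOmega}
 \E\Omega\leq C(\chi_s+\chi_n).
\end{equation}

\emph{Step 5: late times.}
In \eqref{eq:R}, drop the restriction $j\leq D_t$ from one factor of the square and average the other over $D_t$. By \eqref{eq:defects}, the total contribution of $s$ to $\sum_{t\geq t_0}R_t$ is at most
\[
 C\,\E\Bigl[\Bigl(\sum_\zeta\max_{s<t<n}\E[p_t(\zeta_t)\mid\F_{s+1}]\Bigr)
 \Bigl(\sum_\zeta\sum_{t=s^*}^{n-1}\E[r_t\mid\F_{s+1}]\Bigr)\Bigr].
\]
The first factor is at most $4m+2$. By \eqref{eq:Omega} and \eqref{eq:EOmega}, its mean is at most $C(\chi_s+\chi_n)$. By \eqref{eq:renewal}, the second factor is at most $C+n\sum_\zeta\Pr(\mathcal A^c\mid\F_{s+1})$. The contribution of $s$ is therefore at most $C(\chi_s+\chi_n+ne^{-cn})$. Summing over $s$ and using \eqref{eq:chi} completes the proof.
\end{proof}

\begin{corollary}[Limiting density]\label{cor:limit}
For fixed $m$ and $\delta$, the ratio $\OPT_n/n$ converges.
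\end{corollary}

\begin{proof}
Let $\alpha$ have fluid value $\Lambda_n$ and path $(x_t)$, and let $k\geq1$. For horizon $kn$, reject before step $2k$ and use $\alpha_t$ in the steps $s=kt+i$, $0\leq i<k$. Compare the resulting fluid path with $\hat x_s=kx_t+i(x_{t+1}-x_t)\in\X_s$. They differ by at most $4k$ at time $2k$.

Write $p_j=(a+j)/S_t$. The sum $\sum_j(a+j)^2x_{t,j}$ obeys the same recursive bound as $\E W_t$, so $\sum_jp_j^2x_{t,j}\leq C\chi_t$. It follows from \eqref{eq:programme} that $\sum_jp_j|x_{t+1,j}-x_{t,j}|\leq C\chi_t$. Also
\[
 (1-C/t)q_t(j)\leq kq_s(j)\leq p_j\leq q_t(j)+mp_j^2 .
\]
Hence the label laws at $\hat x_s$ in step $s$ and at $x_t$ in step $t$ differ by at most $C\chi_t$. The ideal step then shows that $|\Phi_s(\hat x_s)-\hat x_{s+1}|\leq C\chi_t$. By \eqref{eq:contract}, $\Lambda_{kn}\geq k(\Lambda_n-C\Xi_n)$. Since $\Lambda_N$ is nondecreasing in $N$, we get $\liminf_N\Lambda_N/N\geq(\Lambda_n-C\Xi_n)/n$. Take the upper limit in $n$ and apply Theorem~\ref{thm:main}.
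\end{proof}

\section{Stability under model error}\label{sec:stability}

Let $Q$ denote the preferential attachment law. Let $P$ be any exogenous law with the same seed in which each arrival sends $m$ edges to earlier vertices. Write $P_t$ and $Q_t$ for the conditional laws of the endpoint tuple in step $t$, both evaluated on the observed graph history. Following \citet{gw2026}, put $\err_n(P,Q)=\sum_{t=2}^{n-1}\E_P\TV(P_t,Q_t)$. Let $\OPT_n(P)$ be the online optimum for a policy that knows $P$.

\begin{theorem}[Misspecified growth]\label{thm:robust}
For fixed $m$ and $\delta$ and every such $P$,
\[
 \OPT_n(P)-\E_P|M_n^{\pi_n}|\leq(4m+2)\,\err_n(P,Q)+C\Xi_n .
\]
\end{theorem}

\begin{proof}
Let $V_t$ be the expected number of further matches under $Q$, either for the optimal continuation or for $\pi_n$. Deleting a free vertex lowers $V_t$ by an amount in $[0,1]$. For the optimum, a policy can ignore the vertex, or imitate another policy and omit its one edge at that vertex. For $\pi_n$, Lemma~\ref{lem:defect} shows that the final numbers of free vertices differ by one. The run with the additional vertex therefore makes zero or one additional matches.

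Consider two endpoint tuples in step $t$, each followed by any action. Deleting the new vertex and all endpoints of both tuples leaves the same profile in the two cases. Let $V^0$ be its value. In both cases the reward plus $V_{t+1}$ lies in $[V^0,V^0+2m+1]$. Replacing $Q_t$ by $P_t$ thus changes its conditional mean by at most $(2m+1)\TV(P_t,Q_t)$. The law of the graph does not depend on the policy, so summing over $t$ for the two choices of $V$ gives
\[
 \OPT_n(P)\leq\OPT_n+(2m+1)\err_n,\qquad
 \E_P|M_n^{\pi_n}|\geq\E_Q|M_n^{\pi_n}|-(2m+1)\err_n .
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{The optimal number of unmatched vertices}\label{sec:law}

From now on $\gamma$ is fixed and $m$ varies, so $a=m\beta/\gamma$. Constants no longer depend on $m$. The relevant scale is
\[
 L=n(\beta m)^{-1/\beta}.
\]
A vertex with label of order $L$ expects a number of edges of order one from the last $L$ arrivals.

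For $y\geq0$, let $z_y$ solve
\begin{equation}\label{eq:ode}
 z'(x)=1-\exp(-x^{-\gamma}z(x)),\qquad z(0)=y .
\end{equation}
For $z\geq0$ the right-hand side has the locally integrable Lipschitz constant $x^{-\gamma}$. So the solution exists, is unique, and is continuous in $y$. Define
\begin{equation}\label{eq:constant}
 J_X(y)=y+\int_0^X\exp(-x^{-\gamma}z_y(x))\,dx,\qquad c_\gamma=\min_{y\geq0}J_\infty(y).
\end{equation}
If $y+x/2\geq x^\gamma$ for all $x\geq0$, then $z_y(x)\geq y+x/2$ and $J_\infty(y)<\infty$. For finite $X$, the functions $J_X$ are continuous, satisfy $J_X(y)\geq y$, and increase with $X$. Their sublevel sets are nested and compact. Hence the minimum in \eqref{eq:constant} is attained, $0<c_\gamma<\infty$, and $\min J_X\to c_\gamma$ as $X\to\infty$. A rough numerical integration, not used below, gives $c_{1/2}\approx2.3$.

\paragraph*{The waiting policy.}
The policy $\mathrm{Wait}_k$ makes no match up to time $k$. It matches each later arrival to its free neighbour in $[k]$ with the largest label, if there is one.

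\begin{theorem}[Sharp asymptotics]\label{thm:law}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $m\geq1$ and $n\geq4$, the policy $\mathrm{Wait}_{\lfloor n/2\rfloor}$ has $\E|U_n|\leq CL+\ind_{\{n\text{ odd}\}}$.
\item[(ii)] If $m\to\infty$ and $L\to\infty$, then some $k=n/2+O(L)$ gives $\E|U_n|\leq(c_\gamma+o(1))L$ under $\mathrm{Wait}_k$.
\item[(iii)] If $m\to\infty$ and $L\to\infty$, then $\Pr(|U_n|\geq c'L)\to1$ for every $c'<c_\gamma$ and every sequence of online policies.
\end{enumerate}
Consequently, $n-2\OPT_n=(c_\gamma+o(1))L$ when $m\to\infty$ and $m=o(n^\beta)$.
\end{theorem}

For even $n$, part (i) gives a perfect matching with probability tending to one when $m/n^\beta\to\infty$. By part (iii), this probability tends to zero for every policy when $m\to\infty$ and $m/n^\beta\to0$.

\subsection{Two auxiliary estimates}
We use the P\'olya representation of the graph; see \citet{bbcs2014} and, for all $\delta>-m$, \citet[Chapter~5]{hofstad2024}. Let $\psi_1=1$, and let $\psi_v\sim\mathrm{Beta}(a,S_v-a)$, $v\geq2$, be independent. The process can be generated so that, given $\psi$, all endpoints are independent and an edge in step $t$ chooses $v\leq t$ with probability
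\[
 \varphi_t(v)=\psi_v\prod_{i=v+1}^t(1-\psi_i).
\]
Note that $\varphi_t(v)$ is nonincreasing in $t$.

\begin{lemma}[Attachment probabilities]\label{lem:polya}
Write $\varphi_t(v)=\xi_{t,v}\,\beta v^{-\gamma}t^{-\beta}$. Uniformly in $m$ and $v\leq t$, we have $\E\xi_{t,v}=e^{O(1/v)}$ and $\operatorname{Var}\xi_{t,v}\leq C/m$. For each integer $r\geq1$, $\E\xi_{t,v}^{-r}\leq C_r$ whenever $a\geq2r$.
\end{lemma}

\begin{proof}
The mean follows from $\E\psi_i=\beta/(i-2\gamma)\leq1/2$ for $i\geq2$. If $Y\sim\mathrm{Beta}(p,q)$ and $p>r$, then
\[
 \frac{\E Y^2}{(\E Y)^2}=1+\frac{q}{p(p+q+1)},\qquad
 (\E Y)^r\,\E Y^{-r}=\prod_{l=1}^r\Bigl(1+\frac{lq}{(p-l)(p+q)}\Bigr),
\]
and the first identity holds for all $p>0$. Both ratios are $1+O_r(1/m)$ for $Y=\psi_v$, and $1+O_r(1/(mi^2))$ for $Y=1-\psi_i$. Multiply over the independent factors.
\end{proof}

\begin{lemma}[Comparison with the differential equation]\label{lem:ode}
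Fix $X$, and let $\ell\to\infty$ and $N\leq X\ell$. Let $Z_{v-1}=Z_v-1+f_v$ for $v=N,\dots,1$, where $f_v\in\{0,1\}$. Let $\lambda_v=\theta_vv^{-\gamma}\ell^{-\beta}$, where the variables $\theta_v\geq0$ are known at the start and $\sum_{v\leq N}\E|\theta_v-1|=o(\ell)$. If $\Pr(f_v=1\mid\text{past})\leq e^{-\lambda_vZ_v}$, then
\[
 \E(Z_0-\ell y)_+\leq\E\bigl(Z_N-\ell z_y(N/\ell)\bigr)_++o(\ell),
\]
uniformly in $y\geq0$ and $N$. If the probability bound is reversed, the same holds for negative parts.
\end{lemma}

\begin{proof}
Put $d_v=Z_v-\ell z_y(v/\ell)$. By \eqref{eq:ode}, $d_{v-1}=d_v+f_v-\bar f_v$, where
\[
 \bar f_v=\int_{v-1}^v\exp\bigl(-(w/\ell)^{-\gamma}z_y(w/\ell)\bigr)\,dw .
\]
The function $z_y$ is $1$-Lipschitz, and $|e^{-\theta x}-e^{-x}|\leq2|\theta-1|$ for $\theta,x\geq0$. Therefore
\[
 \epsilon_v:=\bigl|e^{-\lambda_v\ell z_y(v/\ell)}-\bar f_v\bigr|\leq2|\theta_v-1|+C/v+v^{-\gamma}\ell^{-\beta},
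\]
and $\sum_v\E\epsilon_v=o(\ell)$. When $d_v\geq0$, the conditional mean of $f_v-\bar f_v$ is at most $\epsilon_v$. Let $h(d)=(d_+^2+\ell)^{1/2}$. Its derivative lies in $[0,1]$, vanishes for $d\leq0$, and is $\ell^{-1/2}$-Lipschitz. Thus $\E h(d_{v-1})\leq\E h(d_v)+\E\epsilon_v+\ell^{-1/2}$. Sum over $v$ and use $d_+\leq h(d)\leq d_++\sqrt\ell$. For the reversed bound, use $h(-d)$.
\end{proof}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:law}(i) and (ii)]
The matching of $\mathrm{Wait}_k$ can be built in another order. Process $v=k,k-1,\dots,1$, and give $v$ its earliest neighbour after time $k$ that is still unmatched. Indeed, vertex $k$ receives the same partner, if any, in both procedures. Delete it and its partner, and use induction.

Let $Z_v$ count the unmatched vertices in $\{k+1,\dots,n\}$ just before $v$ is processed, and let $Z_0$ be the final count. Let $f_v$ indicate that $v$ finds no partner. Then
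\begin{equation}\label{eq:Z}
 Z_v=v+(n-2k)+\sum_{i>v}f_i,\qquad |U_n|=2Z_0-(n-2k).
\end{equation}
Condition on $\psi$. When processing $v$, test the unmatched arrivals in order and stop at the first neighbour. All that is known about an unmatched arrival is then that it avoids certain vertices with labels above $v$. This can only increase its chance of hitting $v$, and different arrivals remain independent. Hence
\begin{equation}\label{eq:fail}
 \Pr(f_v=1\mid\psi,\text{past})\leq e^{-\lambda_vZ_v},\qquad
 \lambda_v=m\varphi_n(v)=\xi_{n,v}v^{-\gamma}L^{-\beta}.
\end{equation}
Apply Lemma~\ref{lem:polya} with $r\geq2/\beta$. For all $m$ above a constant,
\begin{equation}\label{eq:tail}
 \E e^{-\lambda_vv/2}\leq C\min\{1,(L/v)^2\}.
\end{equation}
If $k=\lfloor n/2\rfloor$, then $Z_v\geq v$, so $\E\sum_vf_v\leq CL$. By \eqref{eq:Z}, this proves (i) for large $m$. For bounded $m$, part (i) follows from $L\geq cn$.

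For (ii), let $y$ minimise $J_\infty$, and choose $k$ with $|n-2k-(2y-c_\gamma)L|\leq1$. Fix a large $X$ and put $N=\lfloor XL\rfloor$. Since $L=o(n)$, eventually $N\leq k$. For $v>N$ we have $Z_v\geq v/2$, so \eqref{eq:tail} gives $\E\sum_{v>N}f_v\leq CL/X$. Integrating \eqref{eq:ode} gives
\begin{equation}\label{eq:integrated}
 z_y(x)=x+2y-J_x(y),
\end{equation}
an identity valid for all $y\geq0$. For our choice of $y$, it implies $z_y(x)\geq x+2y-c_\gamma$. By \eqref{eq:Z}, $\E(Z_N-Lz_y(N/L))_+\leq CL/X+1$. Lemmas~\ref{lem:polya} and~\ref{lem:ode}, with $\ell=L$, now give $\E Z_0\leq(y+C/X+o(1))L$. Thus $\E|U_n|\leq(c_\gamma+2C/X+o(1))L$. Let $X\to\infty$.
\end{proof}

\subsection{The lower bound}
We use Theorem~5.1 of \citet{aci2022} in the following form. Suppose that a bipartite graph has independent edges, and that offline vertex $i$ is adjacent to each online vertex with probability $p_i$. Consider the rule that always selects a free neighbour with the least $p_i$. The size of its matching stochastically dominates that of every online algorithm.

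\begin{proof}[Proof of Theorem~\ref{thm:law}(iii)]
Fix $\rho\in(0,1)$ and $T>0$; constants in this proof may depend on them. Put
\[
 \ell=\rho L,\quad B=\lceil T\ell\rceil,\quad n'=n-B,\quad
 \lambda_v=v^{-\gamma}\ell^{-\beta},\quad m^+=m+m^{2/3}.
\]
Call the last $B$ arrivals the window. We first discard three kinds of matches made in the window, each of expected number $o(L)$.

First, discard matches between two window vertices. The expected number of edges inside the window is at most $mB\sum_{v>n'}\E\psi_v=O(mL^2/n)$. This is $o(L)$ because $mL/n=O(m^{-\gamma/\beta})$.

Second, call $v\leq n'$ heavy if $m^+\varphi_{n'}(v)>\lambda_{\min\{v,2B\}}$, and discard matches at heavy vertices. We have $m^+\varphi_{n'}(v)=(1+o(1))\rho^\beta\xi_{n',v}\lambda_v$. For $v$ above a constant, Lemma~\ref{lem:polya} and Chebyshev's inequality show that $v$ is heavy with probability at most $Cm^{-1}\min\{1,(2B/v)^{2\gamma}\}$. The expected number of heavy vertices is therefore at most
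\[
 C+\frac{CL}m\Bigl(1+\int_1^{n/L}x^{-2\gamma}\,dx\Bigr)=o(L),
\]
since $n/L\to\infty$ and $\int_0^{n/L}x^{-\gamma}\,dx=m$.

Third, given $\psi$, extend the endpoints of each window vertex to an infinite independent sequence. Form its enlarged neighbourhood from the first $R$ terms, where $R$ is an independent Poisson variable of mean $m^+$. Discard its match if $R<m$. This event has probability $o(1)$.

Let $M'$ count the remaining matches in the window, and let $N=|U_{n'}|$. Then
\begin{equation}\label{eq:window}
 |U_n|\geq N+B-2M'-o_{\Pr}(L),\qquad M'\leq\min\{N,B\}.
\end{equation}
Condition on $\psi$ and $\F_{n'}$. If $N\notin[B/2,2B]$, then $N+B-2M'\geq B/2$.

Suppose that $N\in[B/2,2B]$, and number the vertices of $U_{n'}$ as $1,\dots,N$ in order of age, oldest first. Membership in the enlarged neighbourhoods is independent over vertices and arrivals. If the $i$th vertex is not heavy, its membership probability is at most $1-e^{-\lambda_i}$. Remove the edges at heavy vertices, and add independent edges to make every probability exactly $1-e^{-\lambda_i}$. The matches counted by $M'$ are those of a randomised online algorithm on this bipartite graph. Indeed, the original data of each arrival can be sampled from their conditional law given its bipartite neighbourhood.

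By the cited theorem and the reordering used for $\mathrm{Wait}_k$, the variable $M'$ is stochastically dominated by $B-Z_0$. Here $Z_N=B$, $Z_{i-1}=Z_i-1+f_i$, and $\Pr(f_i=1\mid\text{past})=e^{-\lambda_iZ_i}$. Since $z_0\equiv0$ and $z_y\geq y$, we may choose $y$ with $z_y(N/\ell)=B/\ell$. Lemma~\ref{lem:ode} gives $Z_0\geq\ell y-o_{\Pr}(\ell)$, uniformly in $N$. By \eqref{eq:integrated},
\[
 N+B-2(B-Z_0)\geq\ell J_{N/\ell}(y)-o_{\Pr}(\ell)\geq\ell\min J_{T/2}-o_{\Pr}(\ell).
\]
Combining the two cases with \eqref{eq:window} yields
\[
 |U_n|\geq\rho L\min\{T/2,\ \min J_{T/2}\}-o_{\Pr}(L).
\]
Let $T\to\infty$ and $\rho\to1$.
\end{proof}

\section{Matching without a known horizon}\label{sec:horizon}

A \emph{horizon-free} policy $\pi$ is a single policy for the infinite process. It may know $m$ and $\gamma$. Its long-run loss is $\bar u(\pi)=\limsup_n\E|U_n|/n$. By Greedy we mean any horizon-free policy that selects a free endpoint whenever there is one.

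\begin{theorem}[Greedy is asymptotically optimal without a horizon]\label{thm:horizon}
For every $m$ and $\gamma$, $\bar u(\mathrm{Greedy})\leq\log2/(\beta m)$. For fixed $\gamma$ and $m\to\infty$,
\[
 \inf_{\pi\text{ horizon-free}}\bar u(\pi)=\frac{\log2+o(1)}{\beta m}.
\]
\end{theorem}

\begin{proof}
In every step $|U_t|$ changes by $\pm1$. Under Greedy it increases with conditional probability at most $\exp(-ma|U_t|/(S_t+m))\leq\exp(-\beta m|U_t|/t)$. Put $u=\log2/(\beta m)$. The drift is nonpositive when $|U_t|\geq ut$. Hence $\E(|U_t|-ut)_+^2$ grows by at most $(1+u)^2$ per step, and $\E|U_n|\leq un+O(\sqrt n)$.

For the lower bound, fix $\theta\in(0,\log2)$ and suppose that $\bar u(\pi)<u:=\theta/(\beta m)$. Then $\E|U_t|\leq ut+O(1)$. Until the last step, asymptotic notation refers to fixed $m$ and $\pi$. Put $h=m^{-2/3}$. Call a match between $t+1$ and $v$ old if $v\leq(1-h)t$, and young otherwise.

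In an old match, $v$ is free at one of the times $\lfloor(1-h)^in\rfloor$, $i\geq0$, where we put $U_1=\{1\}$. The expected number of old matches up to time $n$ is thus at most $un/h+O(\log n)$.

Given $\psi$ and $\F_t$, a young match in step $t$ has probability at most $F(\Psi_t)$, where $\Psi_t$ is the sum of $\psi_v$ over free vertices $v>(1-h)t$. Since $\E\psi_v=\beta/(v-2\gamma)$ and $\E|\psi_v-\E\psi_v|\leq C/(v\sqrt m)$,
\[
 \E\Psi_t\leq\frac{\beta u}{1-h}+\frac{Ch}{\sqrt m}+o(1).
\]
Apply Jensen's inequality, sum over $t$, and let $n\to\infty$. This gives
\[
 \frac{1-u}2\leq\frac uh+F\Bigl(\frac{\beta u}{1-h}+\frac{Ch}{\sqrt m}\Bigr).
\]
This inequality does not involve $\pi$. As $m\to\infty$, its left side tends to $1/2$ and its right side to $1-e^{-\theta}<1/2$. So no such policy exists for large $m$.
\end{proof}

\section{Discussion}

Competition between the edges of an arrival adds a single term, $\Gamma_t$, to the price recursion for trees. Degree thresholds remain optimal up to an additive $O(\Xi_n)$. The gain from waiting grows without bound with $m$. A policy that knows the horizon can save the oldest vertices for the last arrivals, and the degree exponent then determines its loss.

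We do not show that $\Xi_n$ is the true order of the regret of threshold policies, and the constant in Theorem~\ref{thm:main} is not uniform in $m$. That theorem also assumes that $\delta$ is known. Theorem~\ref{thm:law}(i) attains the optimal order of loss without this knowledge, but the additive cost of learning $\delta$ for fixed $m\geq2$ is left open. Finally, the proofs use affine attachment to merge the unavailable vertices into one colour, so nonlinear attachment functions would need a different argument.

\section*{Declaration of generative AI use}
This manuscript, including its proofs, was produced by a generative AI system.

\end{document}
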